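# When Does the Dantzig Selector for Censored Regression Need Its Second Iteration?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive Dantzig selector for censored linear regression imputes the censored outcomes from a Buckley-James fit on all covariates and then selects variables. To secure the oracle property, it is run a second time on the selected model. This paper asks what is lost by omitting the second iteration. We allow up to $n^{1-\iota}$ irrelevant Gaussian covariates and assume sufficient follow-up. With $q$ such covariates, the one-iteration estimator equals the oracle estimator plus an explicit bias of order $q/n$. This bias vanishes for all designs if and only if the errors are normal, and in that case an explicit bias of order $(q/n)^2$ takes over. One iteration therefore suffices for $q=o(n^{1/2})$ in general and for $q=o(n^{3/4})$ under normal errors, and both thresholds are sharp. Imputing from the true normal distribution, instead of estimating it, lowers the second threshold to $n^{1/2}$. For every non-normal error distribution in our class, there is also a fixed design on which the second iteration increases the variance.

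KEY WORDS: Adaptive Dantzig selector; Buckley-James imputation; Kac-Rice formula; Many covariates bias; Oracle property.

RUNNING TITLE: The Second Iteration of the Dantzig Selector

## 1 Introduction

Studies that relate gene expression to survival must handle censored outcomes together with many irrelevant covariates. A convenient strategy is to impute the outcomes first and then apply a selector designed for complete data. The discarded covariates still affect the final estimate, because they were used in the imputation.

Li, Dicker and Zhao (2014) combined the imputation of Buckley and James (1979) with an adaptive form of the Dantzig selector (Candès and Tao, 2007). For fixed dimension they established selection consistency of the resulting *one-iteration estimator*. Suspecting a loss of efficiency, they added a second iteration, which imputes again from the selected model and has the oracle property. The distribution of the one-iteration estimator was left undetermined. Yet it has a smaller mean squared error than the two-iteration estimator in all 36 settings of Tables 1 and 2 of their manuscript. It is natural to ask when the second iteration is needed.

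The existing theory does not answer this question. The distributional results for Buckley-James estimation (Ritov, 1990; Lai and Ying, 1991; Jin et al., 2006) and for its penalized form (Johnson et al., 2008) keep the dimension fixed. High-dimensional results such as Müller and van de Geer (2014) and Jacobson and Zou (2022) concern sparse penalized fits, with no Kaplan-Meier step. For smooth two-step estimators with a least squares first step, Cattaneo et al. (2019) found a bias that appears at $q\asymp n^{1/2}$, working under $q=O(n^{1/2})$. Convex M-estimators are understood for $q\asymp n$ (El Karoui et al., 2013; Donoho and Montanari, 2016; Sur and Candès, 2019). The Buckley-James function, however, is discontinuous and is not the gradient of a loss.

This paper makes four contributions. First, we expand the Buckley-James estimator, with its leading bias, for every $q\le n^{1-\iota}$. To our knowledge no such expansion was available in diverging dimension. Second, we find the number of irrelevant covariates at which the second iteration becomes necessary. It is $n^{1/2}$ for every error distribution in our class except the normal, for which it is $n^{3/4}$. Third, we show that this exception disappears if the true error distribution is used for imputation. Finally, we show that normality is also the exact condition under which the second iteration can never increase the asymptotic variance.

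Section 2 defines the estimators. Section 3 gives the expansion, and Section 4 its consequences for the selector. Section 5 discusses limitations. The regularity conditions and all proofs are in the Appendix.

## 2 Censored Linear Regression and the One-iteration Selector

Consider the model
$$Y_i=D_i^T\beta_0+\epsilon_i,\qquad D_i=(X_i^T,Z_i^T)^T,\qquad i=1,\dots,n .$$
Here $X_i$ has fixed dimension $V$, and the $q$ covariates in $Z_i$ have zero coefficients. Put $p=V+q$, $\kappa=q/n$ and $A=\{k:\beta_{0k}\ne0\}$. The errors have an unknown distribution $F$ with variance $\sigma^2$. Shifting all times does not change the estimators, so we take $E\epsilon=0$. We observe $D_i$, $Y_i^*=Y_i\wedge C_i$ and $\delta_i=1\{Y_i\le C_i\}$.

The conditions of Appendix A.0 hold throughout. In brief, censoring has a smooth density on a bounded window and may depend on $X$, and a positive fraction of subjects is followed until failure. Also,
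$$Z_i=\Gamma X_i+\Sigma^{1/2}W_i,$$
where $W_i$ is standard normal and independent of $(X_i,C_i,\epsilon_i)$.

Let $e_i=Y_i^*-D_i^T\beta$. The imputed residuals are defined from the largest downward by
$$R_i=\delta_ie_i+(1-\delta_i)\hat\phi(e_i),\qquad \hat\phi(u)=\text{average of }\{R_k:e_k>u\},\tag{1}$$
with $R_i=e_i$ at the largest residual. By self-consistency (Efron, 1967), $\hat\phi(u)$ is the Kaplan-Meier conditional mean beyond $u$. In particular it is nondecreasing. We use this original product-limit form, rather than the Nelson-Aalen variant in Li et al. The Buckley-James function is
$$U(\beta)=\sum_i(D_i-\bar D)R_i(\beta).$$

Given a root $\hat\beta^{(0)}$ of $U$, put $\hat Y_i=D_i^T\hat\beta^{(0)}+R_i(\hat\beta^{(0)})$ and $w_k=|\hat\beta_k^{(0)}|^{-\eta}$. The one-iteration estimator $\hat\beta$ is any solution of
$$\text{minimize }\sum_kw_k|\beta_k|\quad\text{subject to}\quad\Big|\sum_i(D_{ik}-\bar D_k)(\hat Y_i-D_i^T\beta)\Big|\le\gamma w_k,\quad k=1,\dots,p.\tag{2}$$
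The two-iteration estimator $\hat\beta^*$ solves (2) on the selected covariates, after imputing from a Buckley-James fit on those covariates. The oracle estimator $\hat\beta^{or}$ is the Buckley-James fit on $A$.

## 3 Buckley-James Estimation with Many Covariates and its Bias

Write $\mathbb P_n$ for a sample average and $|\cdot|$ for the Euclidean or operator norm. A prime denotes a derivative in the residual argument.

Let $f$, $S$ and $\lambda$ be the density, survival function and hazard of $\epsilon$. Let $\ell=\lambda'/\lambda$ and $m(u)=E(\epsilon-u\mid\epsilon>u)$, so that $1+m'=\lambda m$. The ideal imputation is
$$\phi(e,\delta)=e+(1-\delta)m(e).$$
With $e^0$ the residual at $\beta_0$, put
$$a=E\phi'(e^0,\delta),\qquad b=E\phi(e^0,\delta)^2,\qquad J=E\phi'(e^0,\delta)^2-a .$$
Censoring enters through
$$G_x(u)=P(C-D^T\beta_0\ge u\mid X=x),\qquad G=EG_X,\qquad \mu=E(XG_X)/G .$$
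The usual Buckley-James score and slope matrix can be written as
$$\Psi(x,e,\delta)=(x-EX)\phi(e,\delta)-\int\mu'(u)\{\phi(e,\delta)-\phi(u,0)\}1\{e>u\}\,du,\tag{3}$$
$$\Omega=E\big[\phi'(e^0,\delta)\{X-\mu(e^0)\}^{\otimes2}\big].$$
The score $\Psi(X,e^0,\delta)$ has mean zero, and we denote its covariance by $\Lambda$. The two bias vectors are
$$B_1=\frac{\Omega^{-1}}{a^2}\int(am-b\ell)\,m\,G\mu'\,dF,\tag{4}$$
$$B_2=-\frac{\Omega^{-1}}{a^2}\int m\Big\{\Big(\frac{Jm}{a}+\frac{\lambda m^2}{2}\Big)G\mu'+\sigma^2m'\Big(G'\mu'+\frac{G\mu''}{2}\Big)\Big\}dF.\tag{5}$$
For normal errors $m=\sigma^2\ell$ and $b=\sigma^2a$, so $B_1=0$. Accordingly, set
$$j=\begin{cases}2&\text{if $F$ is normal,}\\1&\text{otherwise,}\end{cases}\qquad\omega=n^{-1/2}+\kappa^j .$$

Since $U$ is discontinuous, it need not have an exact zero. We call $\hat\beta^{(0)}$ a *local root* if
$$\max_i|D_i^T(\hat\beta^{(0)}-\beta_0)|=o_P(1)\quad\text{and}\quad|U(\hat\beta^{(0)})|=o_P(n\omega).\tag{6}$$
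The customary tolerance $o_P(n^{1/2})$ meets the second requirement. A *zero crossing* is a point at which the convex hull of the limit values of $U$ contains zero. All Buckley-James fits below are local roots.

Split $\beta=(\beta_X,\beta_Z)$ and use the coordinates $h=\beta_X+\Gamma^T\beta_Z-\beta_{0X}$ and $\theta=\Sigma^{1/2}\beta_Z$. Then
$$e_i=e_i^0-X_i^Th-W_i^T\theta.$$

**Proposition 1** *Let $0\le q\le n^{1-\iota}$ for some $\iota>0$. Local roots exist. Every local root satisfies $|\hat\theta|=O_P(\kappa^{1/2})$ and*
$$\hat h=\Omega^{-1}\mathbb P_n\Psi(X,e^0,\delta)+\kappa^jB_j+o_P(\omega).$$
*Every zero crossing that meets the first requirement of (6) is a local root. Such zero crossings exist with probability tending to 1 if $q=O(n^{2/3})$, or if $F$ is normal and $q=O(n^{4/5})$.*

The bias has a simple interpretation. Fitting the irrelevant covariates disturbs each residual in two ways. It adds Gaussian noise of variance $s\approx\kappa b/a^2$, which is shared by the failure and censoring times and so makes them dependent. It also subtracts $t\phi$, with $t\approx\kappa/a$, which lowers a censored residual by more than an uncensored one at the same position.

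To first order, the two effects add the term $(s\ell-tm)G_x'/G_x$ to the log hazard of subjects with covariate $x$. For normal errors this term vanishes. The fitted residuals then resemble a censored normal sample with the smaller variance $(1-\kappa/a)\sigma^2$, and the Kaplan-Meier estimator adapts to that variance.

## 4 Oracle Properties with and without the Second Iteration

Assume that the tuning parameters satisfy
$$\gamma=o(n^{1/2}),\qquad\gamma\,(n/p)^{\eta/2}/(np)^{1/2}\to\infty.\tag{7}$$
One choice is $\gamma=n^{1/2}/\log n$ with $\eta\ge1/\iota$. In Sections 4.1 and 4.2 we take $A=\{1,\dots,V\}$.

### 4.1 Two Sharp Thresholds

**Proposition 2** *Let $q\le n^{1-\iota}$. With probability tending to 1, every solution of (2) has support $A$. Moreover,*
$$\hat\beta_A=\hat\beta^{or}+\kappa^jB_j+o_P(\omega),\qquad\hat\beta_A^*=\hat\beta^{or}+o_P(n^{-1/2}).$$

**Proposition 3** *For every $F$ satisfying Condition 1, there is a design with $B_j\ne0$ in which $X$ is a single binary covariate and $C$ is independent of all covariates. In particular, $B_1$ vanishes for all designs if and only if $F$ is normal.*

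Propositions 1–3 and the central limit theorem give the answer to our question.

**Corollary 1** *(sharp thresholds) If $n^{1/2}\kappa^j\to c<\infty$, then*
$$\sqrt n(\hat\beta_A-\beta_{0A})\to N(cB_j,\ \Omega^{-1}\Lambda\Omega^{-1})$$
*weakly. For non-normal $F$, the one-iteration estimator has the oracle property in every design if and only if $q=o(n^{1/2})$. For normal $F$, it does so if and only if $q=o(n^{3/4})$. The two-iteration estimator has the oracle property for all $q\le n^{1-\iota}$.*

Beyond these thresholds the selector still finds the true model. The bias comes entirely from the imputation, and it is absent without censoring because then $\mu'=0$.

### 4.2 Imputation from the True Error Distribution

One might expect that knowing $F$ would allow more covariates. For normal errors it allows fewer.

**Proposition 4** *Let $F$ be normal, $EX=0$ and $q\le n^{1-\iota}$. Replace $R_i$ by the ideal imputation $\phi(e_i,\delta_i)$. With probability tending to 1 the resulting equation has a unique root. The one-iteration estimator $\tilde\beta$ built from it satisfies*
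$$\tilde\beta_A-\beta_{0A}=\{E(\phi'XX^T)\}^{-1}\Big[\mathbb P_n(X\phi)+\frac{\kappa}{2a}E\{X(\phi-e^0\phi')\}\Big]+o_P(n^{-1/2}+\kappa),$$
*where $\phi$ and $\phi'$ are evaluated at $(e^0,\delta)$. The coefficient of $\kappa$ is nonzero in some designs with $C$ independent of all covariates.*

### 4.3 When the Second Iteration Hurts

Now let $q=0$ and let some coordinates of $X$ have zero coefficients. Unlike $W$, these irrelevant covariates may carry information about censoring.

**Proposition 5** *If $F$ is normal, the asymptotic covariance of the two-iteration estimator never exceeds that of the one-iteration estimator. For every other $F$ satisfying Condition 1, there is a design with one relevant and one irrelevant covariate in which the one-iteration estimator has strictly smaller asymptotic variance than the two-iteration and oracle estimators.*

This does not conflict with efficiency bounds, since the oracle Buckley-James estimator is itself inefficient for non-normal errors. Related effects of mismatched imputation and analysis models are discussed by Meng (1994).

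## 5 Discussion

Three limitations should be noted. First, the follow-up condition removes the instability of the Kaplan-Meier tail, and it excludes a common end of study. We make no claim about the $n^{3/4}$ threshold for truncated versions of the equation.

Second, the Gaussian distribution of $W$ is essential to Lemma 1, and the results concern local roots. They do not show that a particular algorithm finds one.

Finally, the $q$ covariates are fixed in advance. When $p>n$, Li et al. obtain them by screening on the same data. The additional bias caused by screening is not covered here, so our results do not by themselves explain their simulations.

## References

Asgari, K., Montanari, A. and Saeed, B. (2025) Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

Buckley, J. and James, I. (1979) Linear regression with censored data. *Biometrika*, 66, 429-436.

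Candès, E. and Tao, T. (2007) The Dantzig selector: statistical estimation when p is much larger than n. *Ann. Statist.*, 35, 2313-2351.

Cattaneo, M., Jansson, M. and Ma, X. (2019) Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.*, 86, 1095-1122.

Donoho, D. and Montanari, A. (2016) High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Relat. Fields*, 166, 935-969.

Efron, B. (1967) The two sample problem with censored data. *Proc. Fifth Berkeley Symp.*, 4, 831-853.

El Karoui, N., Bean, D., Bickel, P., Lim, C. and Yu, B. (2013) On robust regression with high-dimensional predictors. *PNAS*, 110, 14557-14562.

Jacobson, T. and Zou, H. (2022) High-dimensional censored regression via the penalized Tobit likelihood. arXiv:2203.02601.

Jin, Z., Lin, D. and Ying, Z. (2006) On least-squares regression with censored data. *Biometrika*, 93, 147-161.

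Johnson, B., Lin, D. and Zeng, D. (2008) Penalized estimating functions and variable selection in semiparametric regression models. *J. Am. Statist. Ass.*, 103, 672-680.

Lai, T. and Ying, Z. (1991) Large sample theory of a modified Buckley-James estimator for regression analysis with censored data. *Ann. Statist.*, 19, 1370-1402.

Li, Y., Dicker, L. and Zhao, S. D. (2014) The Dantzig selector for censored linear regression models. *Statistica Sinica*, 24, 251-268. We follow the manuscript version, *A New Class of Dantzig Selectors for Censored Linear Regression Models*.

Loeper, G. (2006) Uniqueness of the solution to the Vlasov-Poisson system with bounded density. *J. Math. Pures Appl.*, 86, 68-79.

Maillard, A., Ben Arous, G. and Biroli, G. (2020) Landscape complexity for the empirical risk of generalized linear models. *Proc. Mach. Learn. Res.*, 107, 287-327.

Müller, P. and van de Geer, S. (2014) Censored linear model in high dimensions. arXiv:1405.0579.

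Ritov, Y. (1990) Estimation in a linear regression model with censored data. *Ann. Statist.*, 18, 303-328.

Sur, P. and Candès, E. (2019) A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 116, 14516-14525.

## Appendix

### A.0: Regularity Conditions

1. The $(X_i,C_i,\epsilon_i)$ are iid, and neither their law nor $\beta_{0X}$ depends on $n$. The vector $X$ is bounded with nonsingular covariance. The error is independent of $(X,C)$, has a positive $C^\infty$ density, and satisfies $Ee^{c|\epsilon|}<\infty$ for some $c>0$.
2. The censoring time takes values in $(-\infty,\infty]$. Each $G_x$ is $C^\infty$, with every derivative bounded uniformly in $x$. For some $\tau$, $G_x'=0$ outside $[-\tau,\tau]$ and $G(\tau)>0$.
3. The $W_i$ are iid $N(0,I_q)$ and independent of the variables in Condition 1. The norms $|\Gamma|$, $|\Sigma|$ and $|\Sigma^{-1}|$ are bounded, and $q\le n^{1-\iota}$.

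It follows that $\mu=EX$ to the left of $-\tau$, that $\mu'$ is supported in $[-\tau,\tau]$, and that $\Omega\succeq F(-\tau)\,\mathrm{cov}(X)\succ0$. Differentiating $E\{(X-\mu)G_X\}=0$ gives
$$E\{(X-\mu)G_X'\}=G\mu',\qquad E\{(X-\mu)G_X''\}=2G'\mu'+G\mu''.\tag{8}$$

The symbols $\lesssim$ and $O(\cdot)$ hide constants independent of $n$. The letter $L$ denotes a constant times a power of $\log n$ and may change between occurrences. "With high probability" means with probability tending to 1. Put
$$I=[-\tau-2,\tau+2],\qquad \zeta=L\kappa^{1/2}n^{-1/2}=o(\omega).$$
For normal errors we rescale so that $\sigma=1$.

We use two standard facts. First, with high probability the centered and uncentered sample second moment matrices of $(X,W)$ have eigenvalues between two positive constants. Second, by the Vapnik-Chervonenkis (VC) inequality, a class of sets with at most $N$ traces on any $n$ points satisfies $P(\sup|\mathbb P_n-P|>x)\le8Ne^{-nx^2/32}$.

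The proofs compare (1) with a deterministic rule. Let $\epsilon^\circ=(1-\kappa/a)^{1/2}\epsilon$, with hazard $\lambda^\circ$ and mean residual life $m^\circ$. Put $\phi^\circ(u,1)=u$. Put $\phi^\circ(u,0)=u+m^\circ(u)$ for $|u|\le\tau+3$, and continue it linearly as a $C^1$ function. Then $\phi^{\circ\prime}$ is Lipschitz and lies between two positive constants. Let $\Psi^\circ$ be (3) with $\phi^\circ$ in place of $\phi$.

### A.1: Lemma 1 and the Proof

This lemma lets us treat the residuals of a smooth fit on $W$ as independent, at the cost of a polynomial factor in probabilities. The form of the residuals is that of El Karoui et al. (2013). The Kac-Rice approach follows Maillard et al. (2020) and Asgari et al. (2025), whose bounds are on the exponential scale.

Let $\mathbf W$ have rows $W_i^T$. For $v\in\mathbb R^n$, let $\psi(v)$ have entries $\phi^\circ(e_i^0-v_i,\delta_i)$. Let $\mathcal G=\{n^{-4},2n^{-4},\dots,1\}^2$.

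**Lemma 1** *Let $q\ge1$. For $(r,w)\in\mathcal G$, let $\mathcal E_{r,w}\subset\mathbb R^n$ be a set determined by the $(X_i,e_i^0,\delta_i)$. Suppose that an independent standard normal vector falls in it with probability at most $n^{-10}$. Then with high probability there are $(r,w)\in\mathcal G$, $g\notin\mathcal E_{r,w}$ and $\theta^\circ$ with $|\theta^\circ|=r=O_P(\kappa^{1/2})$ such that $v=\mathbf W\theta^\circ$ satisfies*
$$v=rg+rw\,\psi(v),\qquad|\mathbf W^T\psi(v)|+\big|w|\psi(v)|-\sqrt q\big|\lesssim n^{-3}.\tag{9}$$

Proof: Condition on the $(X_i,e_i^0,\delta_i)$. We may assume $|\psi(0)|\asymp\sqrt n$. The map $\theta\mapsto\mathbf W^T\psi(\mathbf W\theta)$ has Jacobian $-\mathbf W^T\Phi\mathbf W$, where $\Phi$ is the diagonal matrix of the values of $\phi^{\circ\prime}$. It is thus almost surely a diffeomorphism, with a unique zero $\theta^*\ne0$, and
$$|\theta^*|=O_P(|\mathbf W^T\psi(0)|/n)=O_P(\kappa^{1/2}).$$

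Put $z^*=\mathbf W\theta^*/|\theta^*|$. With high probability $(|\theta^*|,z^*)$ lies in $\mathcal O=\{(r,z):0<r<r_0,\ |z|<2\sqrt n\}$. Choose the constant $r_0<1$ so small that $|\psi(rz)|\asymp\sqrt n$ on $\mathcal O$.

Let $T\ge0$ be continuous with compact support in $\mathcal O$, and let $k_\varepsilon$ be the $N(0,\varepsilon^2I)$ density. A change of variables gives
$$T(|\theta^*|,z^*)=\lim_{\varepsilon\to0}\int T(|\theta|,\mathbf W\theta/|\theta|)\det(\mathbf W^T\Phi\mathbf W)\,k_\varepsilon\{\mathbf W^T\psi(\mathbf W\theta)\}\,d\theta .$$
Take expectations, apply Fatou's lemma and use polar coordinates. By rotation invariance we may take $\theta=(r,0,\dots,0)$ and $\mathbf W=(z,\mathbf W_1)$. Then $\psi$ and $\Phi$ depend only on $rz$. Fischer's inequality bounds the determinant by $(z^T\Phi z)\det(\mathbf W_1^T\Phi\mathbf W_1)$.

The weight $k_\varepsilon(\mathbf W_1^T\psi)$ has mean at most $(2\pi|\psi|^2)^{-(q-1)/2}$. Under the law tilted by this weight, the columns of $\mathbf W_1$ are iid centered normal with covariance at most $I$. By the Cauchy-Binet formula, the tilted mean of $\det(\mathbf W_1^T\Phi\mathbf W_1)$ is at most $(q-1)!\,\mathsf e_{q-1}(\Phi)$, where $\mathsf e_{q-1}$ is the elementary symmetric polynomial. With $w=\sqrt q/|\psi|$, expanding a product of nonnegative terms gives
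$$\mathsf e_{q-1}(\Phi)\le(rw)^{-(q-1)}\det(I+rw\Phi).$$

The function $r\mapsto z^T\psi(rz)$ has derivative $-z^T\Phi z$. Hence the measure $(z^T\Phi z)k_\varepsilon(z^T\psi)\,dr$ has mass at most 1 and concentrates at the zero $r(z)$ of that function. By bounded convergence, the law of $z^*$ on the event $(|\theta^*|,z^*)\in\mathcal O$ has density at most
$$c_q\det(I+rw\Phi)\,k_1(z),\qquad c_q=|\mathbb S^{q-1}|\,(q-1)!\,(2\pi q)^{-(q-1)/2},$$
evaluated at $r=r(z)$. There $z\perp\psi$, so $|z-w\psi|^2=|z|^2+q$. Stirling's formula gives $c_qe^{q/2}\lesssim\sqrt q$. The density is therefore at most a constant times
$$\sqrt q\,\det(I+rw\Phi)\,k_1\{z-w\psi(rz)\}.\tag{10}$$

Round $(r,w)$ up to $\mathcal G$. Since $\phi^\circ$ and $\phi^{\circ\prime}$ are Lipschitz, this changes (10) by a bounded factor. For fixed $(r,w)$, the map $z\mapsto g=z-w\psi(rz)$ is a diffeomorphism with Jacobian determinant $\det(I+rw\Phi)$. Sum over the $n^8$ grid points and average over the data. The probability that $g\in\mathcal E_{r,w}$, on the events above, is $O(n^8\sqrt q\,n^{-10})=o(1)$. Finally, take $\theta^\circ=r\theta^*/|\theta^*|$ with the rounded $r$. The rounding errors give (9). □

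### A.2: Lemma 2 and the Proof

Let $g$ be an independent standard normal variable. For $s,t\in[0,1]$, define $\bar e$ by
$$\bar e+t\phi^\circ(\bar e,\delta)=e^0-\sqrt s\,g.\tag{11}$$
Put $a_*=E\{\phi^{\circ\prime}/(1+t\phi^{\circ\prime})\}$ and $b_*=E\phi^{\circ2}$, evaluated at $(\bar e,\delta)$. Write $O_k$ for $O(\kappa^k+\zeta)$.

**Lemma 2** *Suppose that*
$$s=\kappa b_*/a_*^2+O(\zeta),\qquad t=\kappa/a_*+O(\zeta).\tag{12}$$
*Then, uniformly in $x$ and $u\in I$, both $E\{\phi^\circ(\bar e,\delta)\mid x\}$ and*
$$Q_x(u)=E[\{\phi^\circ(\bar e,\delta)-\phi^\circ(u,0)\}1\{\bar e>u\}\mid x]$$
*are $O_j$. Moreover, $E\Psi^\circ(X,\bar e,\delta)=\kappa^j\Omega B_j+O_{j+1}$.*

Proof: *Step 1: the parameters.* By (12), $s$ and $t$ are $O_1$. The event $|\sqrt s\,g|>1$ contributes $O(s^3)$ to every expectation below. Off this event, a censored $\bar e$ lies in the interior of $I$. Taylor expansion, using $Eg=0$, gives $a_*=a+O_1$ and $b_*=b+O_1$. Hence
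$$s=\kappa b/a^2+O_2,\qquad t=\kappa/a+O_2 .$$
Let $\tilde\epsilon=(\epsilon-\sqrt s\,g)/(1+t)$, with hazard $\tilde\lambda$ and mean residual life $\tilde m$. In the normal case $a=b$, so $\tilde\epsilon$ is normal with variance $1-\kappa/a+O_2$. In both cases, therefore, $\tilde\lambda-\lambda^\circ$ and $\tilde m-m^\circ$ are $O_j$ on $I$.

*Step 2: the hazards.* Let $P_s$ denote convolution with $N(0,s)$. Let $f_s,\lambda_s,\ell_s,m_s$ refer to the density $P_sf$. Put $\bar Y_x(u)=P(\bar e>u\mid x)$, and let $N_x$ be the density of $P(\bar e\in du,\delta=1\mid x)$. With $v=(1+t)u$ and $d=tm^\circ(u)$, equation (11) gives, for $u\in I$,
$$N_x(u)=(1+t)P_s(fG_x)(v),\qquad\bar Y_x(u)=P_s(SG_x)(v)+\int_v^{v+d}P_s(SG_x').$$
On compact sets, Taylor expansion gives the product rule
$$P_s(f_1f_2)=\sum_{k=0}^2\frac{s^k}{k!}(P_sf_1)^{(k)}(P_sf_2)^{(k)}+O(s^3).$$
Apply it to each term, and expand the integral to second order in $d$. With the functions on the right evaluated at $v$,
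$$N_x-\tilde\lambda\bar Y_x=(1+t)f_s\{c_1P_sG_x'+c_2P_sG_x''\}+O_3,\tag{13}$$
$$c_1=s\ell_s-d+\tfrac12\lambda_sd^2,\qquad c_2=\tfrac12\{s^2(\ell_s'+\ell_s^2-2\lambda_s\ell_s)+2sd\lambda_s-d^2\}.$$
In general,
$$c_1=\kappa(b\ell-am)/a^2+O_2,\qquad c_2=O_2.\tag{14}$$
In the normal case $\ell_s=m_s/(1+s)$, $d=tm_s(v)/(1+t)+O_3$ and $s-t=O_2$. Therefore
$$c_1=(s-t)m+\tfrac12t^2\lambda m^2+O_3,\qquad c_2=\tfrac12t^2m'+O_3.\tag{15}$$
In both cases $\Theta_x:=N_x-\lambda^\circ\bar Y_x=O_j$ on $I$.

*Step 3: conditional means.* Let $\chi=\phi^\circ$. In the normal case also allow $\chi=\phi^{\circ2}-(1-\kappa/a)\phi^{\circ\prime}$. Both choices satisfy
$$E\chi(\epsilon^\circ,1)=0,\qquad\chi(u,0)=E\{\chi(\epsilon^\circ,1)\mid\epsilon^\circ>u\}\quad(u\in I).$$
For the second choice, this is the formula for the variance of a truncated normal. Define $Q_x^\chi$ as $Q_x$ with $\chi$ in place of $\phi^\circ$. Differentiation gives
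$$(Q_x^\chi)'(u)=\{\chi(u,0)-\chi(u,1)\}\Theta_x(u).$$

Let $\tilde Q(u)=E[\{\chi(\tilde\epsilon,1)-\chi(u,0)\}1\{\tilde\epsilon>u\}]$. Both $\tilde Q$ and $E\chi(\tilde\epsilon,1)$ would vanish with $\epsilon^\circ$ in place of $\tilde\epsilon$, so they are $O_j$ by Step 1. Off the event $|\sqrt s\,g|>1$, only uncensored values of $\bar e$ fall beyond the endpoints $u_\pm$ of $I$. Hence
$$Q_x^\chi(u_+)=G_x(\tau)\tilde Q(u_+)+O_3,\qquad E(\chi\mid x)=Q_x^\chi(u_-)+E\chi(\tilde\epsilon,1)-\tilde Q(u_-)+O_3.\tag{16}$$
Thus $Q_x^\chi$ and $E(\chi\mid x)$ are $O_j$, which proves the first assertion.

In the normal case, the second choice of $\chi$ gives $b_*=E\phi^{\circ\prime}-\kappa+O_2$. Also $a_*=E\phi^{\circ\prime}-t(J+a)+O_2$. Hence $b_*-a_*=\kappa J/a+O_2$, and (12) yields
$$s-t=\kappa^2J/a^3+O_3.\tag{17}$$

*Step 4: the bias.* By (3),
$$E\Psi^\circ=E\{(X-EX)E(\phi^\circ\mid X)\}-\int\mu'\,EQ_X .$$
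Insert (16) and $Q_x(u)=Q_x(u_+)-\int_u^{u_+}m^\circ\Theta_x$. The terms in $\tilde Q(u_+)$ cancel, because $E\{(X-EX)G_X(\tau)\}=G(\tau)\int\mu'$. The other boundary terms do not depend on $x$ and drop out. Therefore
$$E\Psi^\circ=-\int_Im^\circ(u)\,E[\{X-\mu(u)\}\Theta_X(u)]\,du+O_3 .$$
Since $\bar Y_x=SG_x+O_1$, we have $E\{(X-\mu)\bar Y_X\}=O_1$. Replacing $\lambda^\circ$ by $\tilde\lambda$ in $\Theta_x$ thus costs $O_{j+1}$. Now use (13) and (8). Equation (14) gives (4), and equations (15) and (17) give (5). □

### A.3: Lemma 3 and the Proof

For a vector $e$ of residuals, put $Q_n(u;e)=\mathbb P_n[\{\phi^\circ(e,\delta)-\phi^\circ(u,0)\}1\{e>u\}]$.

**Lemma 3** *With high probability there is $\theta^\circ$, with $|\theta^\circ|=O_P(\kappa^{1/2})$, such that $e_i^\circ=e_i^0-W_i^T\theta^\circ$ has the following properties.*

*(a) $\max_i|e_i^\circ-e_i^0|\le L\kappa^{1/2}$ and $|\mathbb P_nW\phi^\circ(e^\circ,\delta)|\lesssim n^{-4}$.*

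*(b) $\mathbb P_n(e^\circ\in B)\lesssim\mathrm{length}(B)+Ln^{-1/2}$ for all intervals $B\subset[-\tau-20,\tau+20]$.*

*(c) $\sup_I|Q_n(\cdot\,;e^\circ)|+|\mathbb P_n\phi^\circ(e^\circ,\delta)|\le L\omega$.*

*(d) $\mathbb P_n\Psi^\circ(X,e^\circ,\delta)=\mathbb P_n\Psi(X,e^0,\delta)+\kappa^j\Omega B_j+o_P(\omega)$.*

*(e) $\mathbb P_nX\phi^\circ(e^\circ,\delta)=\mathbb P_nX\phi(e^0,\delta)+O_P(\kappa^j+\zeta)$ and $\mathbb P_n(X-\bar X)W^T\theta^\circ=o_P(\omega)$.*

Proof: Fix $(r,w)\in\mathcal G$. Define iid $\bar e_i$ by (11), with $s=r^2$, $t=rw$ and independent normal $g_i$. Truncate at $|e_i^0|+|g_i|\le\log^2n$ and apply Hoeffding's and the VC inequalities. Outside an event of probability $n^{-10}$, the truncation is inactive and the following bounds hold.

- The deviation $|\mathbb P_n-E|$ is at most $Ln^{-1/2}$ for $\phi^\circ$, $\phi^{\circ2}$ and $g\phi^\circ$ at $(\bar e,\delta)$. The same holds uniformly for indicators of intervals and for the summands of $Q_n(u;\bar e)$, $u\in I$.
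- The deviation is at most $L(r+t)n^{-1/2}$ for the increments of $\Psi^\circ$, $X\phi^\circ$, $e$ and $Xe$ from $e=e^0$ to $e=\bar e$. Indeed, these increments are $O\{(r+t)(1+|e^0|+|g|)\}$.

Let $\mathcal E_{r,w}$ be the exceptional set and apply Lemma 1. The first equation in (9) says that $e^\circ=\bar e$, so all these bounds hold for $e^\circ$.

The rest of (9) gives
$$\mathbb P_n(g\phi^\circ)+w\,\mathbb P_n\phi^{\circ2}=O(n^{-4}),\qquad w(\mathbb P_n\phi^{\circ2})^{1/2}=\kappa^{1/2}+O(n^{-3}).$$
Gaussian integration by parts gives $E(g\phi^\circ)=-ra_*$. Both $a_*$ and $b_*$ are bounded above and away from zero. Hence
$$w=(\kappa/b_*)^{1/2}+O(\zeta),\qquad r=(\kappa b_*)^{1/2}/a_*+O(Ln^{-1/2}).$$
This implies (12) and $r+t\le L\kappa^{1/2}$, and (a) follows. Part (b) holds because $\bar e$ has a locally bounded density, uniformly in $s$ and $t$.

Parts (c)–(e) follow from Lemma 2 and two observations. At $e^0$, the differences $\Psi^\circ-\Psi$ and $\phi^\circ-\phi$ are $O(\kappa)$, so their centered averages are $O_P(\kappa n^{-1/2})$. Also $E(e^0-\bar e\mid X)=tE(\phi^\circ\mid X)=O_{j+1}$.

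If $q=0$, take $s=t=0$ and omit Lemma 1. □

### A.4: Lemma 4 and the Proof

Put $c_0=\min(\iota,1/4)/5$ and
$$\alpha=n^{-c_0}+|h|+|\theta|,\qquad\rho=|h|+|\theta-\theta^\circ| .$$
Let $\mathcal H$ be the set of $(h,\theta)$ with $\alpha<1$ and $\max_i|e_i-e_i^0|<1$. On $\mathcal H$, all censored residuals lie in $I$. With high probability, $\bar Y_n(u)=\mathbb P_n(e>u)$ is bounded below on $I$, uniformly on $\mathcal H$. For a function $\Delta$ on $I$, put
$$\|\Delta\|^2=\int_I\Delta^2+\mathbb P_n(1-\delta)\Delta(e)^2 .$$

**Lemma 4** *Let $\Delta=\hat\phi-\phi^\circ(\cdot,0)$ and $\bar R=\mathbb P_nR$. With high probability, uniformly on $\mathcal H$, the supremum and total variation of $\Delta$ on $I$ are bounded, and $\|\Delta\|+|\bar R|\lesssim\rho+L\omega$.*

Proof: Definition (1) says that
$$\mathbb P_n[\{R-\hat\phi(u)\}1\{e>u\}]=0.\tag{18}$$
Since $R=\phi^\circ(e,\delta)+(1-\delta)\Delta(e)$, this is
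$$\bar Y_n(u)\Delta(u)=Q_n(u;e)+\mathbb P_n[(1-\delta)\Delta(e)1\{e>u\}].$$
Apply the discrete Gronwall inequality to the censored residuals in decreasing order. It gives
$$|\Delta(u)|\lesssim|Q_n(u;e)|+\|Q_n(\cdot\,;e)\|.$$
Thus $\Delta$ is bounded. Its variation is bounded because $\hat\phi$ is monotone. It remains to bound $\|Q_n(\cdot\,;e)\|$. We use a discrete relative of an inequality of Loeper (2006).

Let $d_i=|e_i-e_i^\circ|\le2$, so that $\mathbb P_nd^2\lesssim\rho^2$. Let $H_k(u)=\mathbb P_n(|e^\circ-u|\le kd)$. The indicator $1\{e_i>u\}$ can differ from $1\{e_i^\circ>u\}$ only for subjects counted in $H_1(u)$. By Lemma 3(c),
$$|Q_n(u;e)|\lesssim L\omega+\rho+H_1(u).$$
For a censored subject $i$, split the subjects $k$ counted in $H_1(e_i)$ according to whether $d_k>d_i$. By Lemma 3(b),
$$H_1(e_i)\lesssim H_2(e_i^\circ)+d_i+Ln^{-1/2}.$$

Let $\varpi$ be Lebesgue measure on $I$ plus $\mathbb P_n(\delta=0,e^\circ\in\cdot)$. Let $I_i=[e_i^\circ-2d_i,e_i^\circ+2d_i]$. If $d_k\le d_i$ and $I_k$ meets $I_i$, then $|e_k^\circ-e_i^\circ|\le4d_i$. Two applications of Lemma 3(b) give
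$$\int H_2^2\,d\varpi=\frac1{n^2}\sum_{i,k}\varpi(I_i\cap I_k)\le\frac2n\sum_i\varpi(I_i)\,\mathbb P_n(|e^\circ-e_i^\circ|\le4d_i)\lesssim\mathbb P_n(d+Ln^{-1/2})^2 .$$
Hence $\|\Delta\|\lesssim\rho+L\omega$. The bound on $\bar R$ follows from this and Lemma 3(c). □

### A.5: Lemma 5 and the Proof

**Lemma 5** *Let $\xi$ be $1-\delta$, $(1-\delta)X_k$, or $(1-\delta)W^T\vartheta$ with $|\vartheta|=1$. Let $\Delta$ be any function on $I$ whose supremum and variation are bounded by a fixed constant. With high probability, uniformly in $\xi$, $\Delta$ and $(h,\theta)\in\mathcal H$,*
$$|\mathbb P_n\xi\Delta(e)-E\xi\Delta(e^0)|\lesssim\alpha^{1/3}(\|\Delta\|+n^{-1/2}),\qquad\sup_I|\bar Y_n-SG|\lesssim\alpha .$$

Proof: Let $K=\lceil n^{3/4}\rceil$. Consider the sets defined by a condition on $\delta$, a half-space condition on $(X,W)$, and the condition $e^0-X^Th-W^T\theta\in B$, where $B$ is a union of at most $K$ intervals.

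The hyperplanes $e_i=e_k$ in $\mathbb R^p$ allow $n^{O(p)}$ weak orderings of the residuals. The class therefore has $n^{O(p+K)}$ traces. By the VC inequality, $|\mathbb P_n-P|\le n^{-2c_0}\le\alpha^2$ on the class with high probability. The claim about $\bar Y_n$ follows, since $SG_x$ is bounded and locally Lipschitz.

Let $M=\lceil\alpha^{-1/3}\rceil$. Let $\xi^M$ be $\xi$ clipped to $[-M,M]$ in the third case, and $\xi$ itself otherwise. Put
$$\nu(B)=\mathbb P_n(\xi^M;e\in B)-E(\xi^M;e^0\in B).$$
Writing $\xi^M$ as an integral of indicators shows that the sampling error in $\nu(B)$ is $O(M\alpha^2)$. Given $(X,W)$, the censored residual $e^0$ has the subdensity $-SG_X'$, which is Lipschitz with compact support. Shifting it by $X^Th+W^T\theta$ thus changes the expectation by $O(\alpha)$. Hence $|\nu(B)|\lesssim\alpha$ for all unions of at most $K$ intervals.

Approximate $\Delta$ uniformly within $O(1/K)$ by a step function, with values $\Delta_k$ on at most $K$ intervals $I_k$, possibly degenerate. Grouping the intervals by sign gives $\sum_k|\nu(I_k)|\lesssim\alpha$. Also,
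$$|\nu(I_k)|\lesssim M\{\mathbb P_n(\delta=0,e\in I_k)+\mathrm{length}(I_k)\}.$$
By the Cauchy-Schwarz inequality,
$$\Big|\int\Delta\,d\nu\Big|\lesssim\Big\{\sum_k\Delta_k^2|\nu(I_k)|\Big\}^{1/2}\alpha^{1/2}+\frac MK\lesssim(M\alpha)^{1/2}\Big(\|\Delta\|+\frac1K\Big)+\frac MK,$$
which has the required order.

It remains to remove the clipping. In the third case both population terms vanish by symmetry. The function $y\mapsto\{n^{-1}\sum_i(|y_i|-M)_+^2\}^{1/2}$ is $n^{-1/2}$-Lipschitz and has standard Gaussian mean $O(1/M)$. Apply Gaussian concentration over a $1/n$-net of the sphere and over integers $M\le n$. With high probability, uniformly in $\vartheta$ and $M$,
$$\{\mathbb P_n(\xi-\xi^M)^2\}^{1/2}\lesssim1/M+L\kappa^{1/2}\lesssim\alpha^{1/3}.$$
The Cauchy-Schwarz inequality completes the proof. □

### A.6: Proof of Proposition 1

Let $U_X$ and $U_W$ be the Buckley-James functions for the covariates $X$ and $W$. By Condition 3, $|U|\asymp|U_X|+|U_W|$. All bounds below hold with high probability, uniformly on $\mathcal H$. Write $\mathcal R=\alpha^{1/3}(\rho+L\omega)$.

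*The equation for $X$.* Multiply (18) by $\mu'(u)$, integrate, and subtract the result from $U_X/n$. This gives the exact identity
$$\frac{U_X}n=\mathbb P_n\Psi^\circ(X,e,\delta)+\mathbb P_n[(1-\delta)\{X-\mu(e)\}\Delta(e)]+\int\mu'\Delta\bar Y_n-\bar R(\bar X-EX).$$
By (8),
$$E[(1-\delta)\{X-\mu(e^0)\}\Delta(e^0)]=-\int\mu'\Delta SG .$$
Apply Lemma 5 to $\Delta$ and $\mu\Delta$, and use Lemma 4. The last three terms of the identity then sum to $O(\mathcal R)$.

Next, $\Psi'=\{x-\mu(e)\}\phi'+\delta\mu'(e)m(e)$. By (8) again,
$$E(\Psi'X^T)-\Omega=-\int\lambda mSG\,\mu'\mu^T+\int mfG\,\mu'\mu^T=0 .$$
The derivative of $\Psi^\circ$ is Lipschitz and differs from $\Psi'$ by $O(\kappa)$ at $e^0$. By independence, $|\mathbb P_n\Psi'(X,e^0,\delta)W^T|=O_P(\kappa^{1/2})$. Expanding between $e^\circ$ and $e$ therefore gives
$$\mathbb P_n\Psi^\circ(X,e,\delta)=\Omega(h^\circ-h)+O(\alpha\rho),\qquad h^\circ=\Omega^{-1}\mathbb P_n\Psi^\circ(X,e^\circ,\delta).$$

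*The equation for $W$.* By Lemmas 4 and 5,
$$U_W/n=\mathbb P_nW\phi^\circ(e,\delta)+\mathbb P_n(1-\delta)W\Delta(e)-\bar R\,\bar W=\mathbb P_nW\phi^\circ(e,\delta)+O(\mathcal R).$$
Let $\bar\phi_i'$ be the average of $\phi^{\circ\prime}(\cdot,\delta_i)$ between $e_i^\circ$ and $e_i$. The matrix $\mathbf M=\mathbb P_n\bar\phi'WW^T$ is continuous in $(h,\theta)$ and has eigenvalues between two positive constants. Comparing $\bar\phi'$ with $\phi'(e^0,\delta)$ shows that $|\mathbb P_n\bar\phi'WX^T|\lesssim\alpha$. With Lemma 3(a), we conclude that
$$|U_X/n+\Omega(h-h^\circ)|+|U_W/n+\mathbf M(\theta-\theta^\circ)|\lesssim\alpha^{1/3}(\rho+L\omega).\tag{19}$$

*Local roots.* By Lemma 3(d), $h^\circ=O_P(\omega)$. So (19) and Lemma 3(a) show that $(h^\circ,\theta^\circ)$ is a local root.

At any local root, $\alpha=o_P(1)$, and (19) gives $\rho=O_P(L\omega)$. Then $\alpha\lesssim n^{-c_0}$, and a second use of (19) gives
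$$|\hat h-h^\circ|+|\hat\theta-\theta^\circ|=o_P(\omega).\tag{20}$$
Lemma 3 now yields the expansion and the bound on $\hat\theta$.

*Zero crossings.* Every term in (19) other than $U$ is continuous. Hence (19) holds for each element of the convex hull of limit values of $U$. A zero crossing that meets the first requirement of (6) therefore satisfies (20). By (19), it is a local root.

Under the stated bounds on $q$, we have $\sqrt q\,\omega=O(1)$. Also $\max_i|(X_i,W_i)|\le L(1+\sqrt q)$ with high probability. So $\max_i|e_i-e_i^0|=o_P(1)$ uniformly on the ball of radius $n^{-c_0/4}\omega$ about $(h^\circ,\theta^\circ)$. On that ball, the right side of (19) is of smaller order than the radius. The convexified field $(U_X,U_W)$ is upper semicontinuous and thus points strictly inward on the boundary. Kakutani's theorem gives a zero. □

### A.7: Proof of Proposition 2

Let $\mathbf D$ be the centered design matrix. The scores in (2) are the entries of
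$$U(\hat\beta^{(0)})+\mathbf D^T\mathbf D(\hat\beta^{(0)}-\beta).$$
Let $\bar\beta$ be the least squares fit of $\hat Y$ on $A$, so that
$$\bar\beta_A=\hat\beta_A^{(0)}+(\mathbf D_A^T\mathbf D_A)^{-1}\{\mathbf D_A^T\mathbf D_{\bar A}\hat\beta^{(0)}_{\bar A}+U_A(\hat\beta^{(0)})\},\tag{21}$$
where $\bar A$ is the complement of $A$. By Proposition 1, $\hat\beta^{(0)}$ and $\bar\beta$ are within $O_P(\sqrt{p/n})$ of $\beta_0$. Thus $w_k=O_P(1)$ on $A$. By (7), both $\min_{\bar A}w_k$ and $\min_{\bar A}\gamma w_k/\sqrt{np}$ tend to infinity in probability.

Suppose that $\beta$ is supported in $A$ and satisfies the constraints indexed by $A$. Then $|\beta-\bar\beta|=O_P(\gamma/n)=o_P(n^{-1/2})$. All its scores are therefore $O_P(\sqrt{np})$, and it is feasible with high probability, uniformly over such $\beta$.

Now take any feasible $\beta$ with $\beta_{\bar A}\ne0$. Add $(\mathbf D_A^T\mathbf D_A)^{-1}\mathbf D_A^T\mathbf D_{\bar A}\beta_{\bar A}$ to $\beta_A$, and set $\beta_{\bar A}$ to zero. The scores on $A$ do not change, so the new point is feasible. The objective falls by at least
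$$\sum_{k\in\bar A}\{w_k-O_P(1)\}|\beta_k|>0.$$
Hence every solution equals $\bar\beta+o_P(n^{-1/2})$ and has support $A$. So far the argument applies to any $A\subset\{1,\dots,V\}$.

For $A=\{1,\dots,V\}$, equation (21) reads
$$\bar\beta_A-\beta_{0A}=\hat h+O_P\{|\mathbb P_n(X-\bar X)W^T\hat\theta|\}+o_P(\omega).$$
The middle term is $o_P(\omega)$ by Lemma 3(e) and (20). Apply Proposition 1, once with the given $q$ and once with $q=0$. This gives the first expansion.

In the second iteration, the least squares fit of the imputed outcomes on $A$ is $\hat\beta^{or}+o_P(n^{-1/2})$. The constraints keep $\hat\beta_A^*$ within $O_P(\gamma/n)$ of that fit. □

### A.8: Proof of Proposition 3

Let $X=\pm1$ with equal probabilities and coefficient $\beta_{0X}\ne0$. Let $C$ be independent of $X$, with $P(C\ge u)=e^{-\varepsilon H(u)}$. Here $H(-\infty)=0$, and $H'\ge0$ is smooth with compact support. Then
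$$\mu(u)=-\tanh[\varepsilon\{H(u+\beta_{0X})-H(u-\beta_{0X})\}/2].$$
As $\varepsilon$ and $\beta_{0X}$ tend to zero, $\mu/(\varepsilon\beta_{0X})\to-H'$ and $G\to1$, with all derivatives. Also $(a,b,J,\Omega)\to(1,\sigma^2,0,1)$. After an integration by parts in (5),
$$\frac{B_j}{\varepsilon\beta_{0X}}\to\int H''\pi_j,\qquad\pi_1=fm(\sigma^2\ell-m),\qquad\pi_2=\tfrac12\{f\lambda m^3-\sigma^2(fmm')'\}.$$
The limit is nonzero for some $H$ unless $\pi_j$ is constant.

For normal $F$, the function $\pi_2$ is integrable, with integral $\frac12\int f\lambda m^3>0$. It is therefore not constant.

Suppose that $\pi_1$ equals a constant $c$. We have $fm\ell=f+(fm)'$, and the standard variance identity gives $\int m^2dF=\sigma^2$. Integrating shows that $\sigma^2f(u)m(u)-cu$ is bounded on $\mathbb R$. Since $fm\ge0$, this forces $c=0$, so $m=\sigma^2\ell$. Then $\sigma^2\lambda'=\lambda m=1+m'$, and hence
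$$f'/f=\ell-\lambda=-(u+\text{constant})/\sigma^2 .$$
Thus $F$ is normal. □

### A.9: Proof of Proposition 4

Put $\omega_1=n^{-1/2}+\kappa$. For normal errors, $\phi'$ is Lipschitz and $\delta\le\phi'\le1$. With high probability the uncensored rows of $(X,W)$ have a well-conditioned second moment matrix, and $|(\bar X,\bar W)|=o_P(1)$. So the negative of the new estimating function, divided by $n$, is strongly monotone in $(h,\theta)$. It has a unique root.

Since $\epsilon^\circ$ is a rescaling of $\epsilon$, we have on $I$
$$\phi(u,\delta)-\phi^\circ(u,\delta)=\frac{\kappa}{2a}\{\phi(u,\delta)-u\phi'(u,\delta)\}+O(\kappa^2).$$
For $\delta=1$, the difference and its leading term vanish for all $u$. By Lemma 3, the normalized estimating function at $(0,\theta^\circ)$ is $O_P(\omega_1)$. Its $X$ component is
$$\mathbb P_nX\phi(e^0,\delta)+\frac\kappa{2a}E\{X(\phi-e^0\phi')\}+o_P(\omega_1).$$
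The root is therefore within $O_P(\omega_1)$ of $(0,\theta^\circ)$.

Expand the $X$ component as in A.6. Its derivative in $h$ is $-E(\phi'XX^T)+o_P(1)$, and its derivative in $\theta$ is $o_P(1)$. This gives the stated expansion for $\hat h$. The argument of A.7 transfers it to $\tilde\beta_A$, using $|\mathbb P_n(X-\bar X)W^T|=o_P(1)$.

Finally, let $X=\pm1$ be independent of $C$, and put $\chi(u)=S(u)\{\phi(u,0)-u\phi'(u,0)\}$. Then
$$E\{X(\phi-e^0\phi')\}=-\beta_{0X}E\{\chi'(C);C<\infty\}+o(\beta_{0X}).$$
Since $\chi(0)>0$ and $\chi(\infty)=0$, this is nonzero for a suitable $C$ and small $\beta_{0X}\ne0$. □

### A.10: Proof of Proposition 5

Apply Proposition 1 with $q=0$, once to $X$ and once to $X_A$. The oracle and two-iteration estimators have asymptotic covariance $\Omega_{AA}^{-1}\Lambda_{AA}\Omega_{AA}^{-1}$. By (21), the one-iteration estimator has asymptotic covariance $\mathbf L^T\Lambda\mathbf L$, where
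$$\mathbf L^T=\big(I,\ \mathrm{cov}(X_A)^{-1}\mathrm{cov}(X_A,X_{\bar A})\big)\Omega^{-1},\qquad\mathbf L^T\Omega_{\cdot A}=I .$$

Suppose first that $F$ is normal, and let $\mathbf H=E\{(X-\mu)^{\otimes2}G_X\}$. The score $\Psi$ is the integral of $-(X-\mu)m$ against the counting process martingale, so $\Lambda=\int m^2\mathbf H\,dF$. Integration by parts gives
$$\Omega=\int(f\mathbf H-fm\mathbf H')=\int m\ell\,\mathbf H\,dF=\Lambda/\sigma^2 .$$
The Gauss-Markov inequality $\mathbf L^T\Omega\mathbf L\succeq\Omega_{AA}^{-1}$ proves the first claim.

Now suppose that $F$ is not normal. Given a residual censoring time $u$, the means of $\phi'$ and $\phi^2/\sigma^2$ are $1+\bar a(u)$ and $1+\bar b(u)$, where
$$\bar a=fm-S,\qquad\bar b(u)=-\sigma^{-2}\int_u^\infty m^2\,dF .$$
Since $fm$ is integrable, both functions tend to $-1$ along a sequence $u\to-\infty$. If they were linearly dependent, they would be equal. Differentiation would then give $m=\sigma^2\ell$, and $F$ would be normal by A.8.

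Hence there are smooth, compactly supported $p_\pm\ge0$ with
$$\tfrac12\int\bar a\,(p_+-p_-)=1,\qquad\tfrac12\int\bar b\,(p_+-p_-)=2 .$$
Let $X_1$ and $X_2$ be independent symmetric signs, and let $A=\{1\}$. When $X_1X_2=\pm1$, give the residual censoring time the subdensity $\varepsilon p_\pm$, with the remaining mass at infinity. By symmetry $\mu=0$ and $\Psi=X\phi$, so
$$\Omega=\begin{pmatrix}a&\varepsilon\\\varepsilon&a\end{pmatrix},\qquad\Lambda=\begin{pmatrix}b&2\sigma^2\varepsilon\\2\sigma^2\varepsilon&b\end{pmatrix},$$
with $a=1+O(\varepsilon)$ and $b=\sigma^2+O(\varepsilon)$. The oracle variance is $b/a^2$. The one-iteration variance is
$$\frac{b(a^2+\varepsilon^2)-4a\sigma^2\varepsilon^2}{(a^2-\varepsilon^2)^2}=\frac b{a^2}-\sigma^2\varepsilon^2+O(\varepsilon^3),$$
which is strictly smaller for small $\varepsilon>0$. □
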